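\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\vect}{\mathcal{V}}
\DeclareMathOperator{\argmin}{argmin}

\title{An Elementary Proof of Learning Rate Transfer under $\mu$P}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Hayou's theorem on learning rate transfer in deep
linear networks under $\mu$P. It covers every depth, every fixed number of gradient steps, and
almost sure convergence. The original proof obtains the infinite-width limit from the Master
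Theorem of Tensor Programs. We replace that theorem with a single induction: rotate a Gaussian
vector onto the first coordinate axis, then split off that coordinate. The only probabilistic
estimates needed are the moments of a Gaussian variable and of a chi-square variable. The same
argument gives the one-step rate $n^{-1/2}$ in the width $n$, and a rate at every later step.
\end{abstract}

\section{Introduction}

Tuning a large neural network is expensive, so one would like to tune a narrow network and
reuse the result. The Maximal Update Parametrization ($\mu$P) \cite{yanghu} often makes this
possible, because the best learning rate (LR) is observed to settle as the width grows
\cite{tp5}. Hayou \cite{hayou} proved this for linear multi-layer perceptrons (MLPs). After $t$
steps of gradient descent (GD), the loss is a polynomial in the learning rate. Its coefficients
have deterministic limits, and the limiting polynomial has negative slope at zero. If that
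polynomial has a unique minimizer, the optimal LR therefore converges to a positive constant.

The hard step is the convergence of the coefficients. Training uses each random weight matrix
and its transpose many times, so the matrices act on vectors that depend on them. For general
$t$, this step is handled in \cite{hayou} by citing the Master Theorem of Tensor Programs. The
proof of that theorem conditions the weights on the whole history of the computation. It then
has to control the resulting projections and the pseudo-inverses of possibly degenerate Gram
matrices \cite{tp3}.

We show that none of this is needed. Every coefficient is a polynomial in scalars
$g^\top M_1\cdots M_kh$, with Gaussian vectors at the ends and Gaussian matrices in between.
Rotate $g$ onto the first axis and split off the first row and column of each matrix. These rows
and columns are again independent Gaussian vectors, so we are left with \emph{shorter scalars of
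the same kind}. This is an exact identity in law, and induction on $k$ finishes the job. There
are no error terms, matrix inverses, operator norm bounds or sums over pairings.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:one} states the key lemma and applies
it to the first step, and Section~\ref{sec:any} states the main theorem. The appendices contain
complete proofs, which use none of the cited results.

\subsection{Related work}

\paragraph{Infinite-width analysis.}
The Master Theorem \cite{tp3,yanghu} covers non-linear networks and builds on the Gaussian
conditioning technique of \cite{bolthausen,bayati}. Altrock and Dereich \cite{altrock} couple
non-linear $\mu$P networks to their limit, uniformly over compact sets of inputs. The closest
work on linear networks is by Chizat, Colombo, Fern\'andez-Real and Figalli \cite{chizat}, who
also avoid Tensor Programs. They expand the iterates in a basis of random vectors and analyze
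this basis by the method of moments. Their proof treats three layers and allows sub-Gaussian
weights; the deeper case is described without technical details. All these works identify the
limiting dynamics. For LR transfer it is enough to know that the limit exists and to compute one
derivative, and we use this to shorten the argument.

\paragraph{Hyperparameter transfer.}
We keep three ideas from \cite{hayou}: viewing the loss as a polynomial in the LR, expanding the
first step in rank-one updates, and locating the minimizers through the slope at zero and the
growth at infinity. Wen et al.\ \cite{wen} use Gaussian conditioning to prove a central limit
theorem for Tensor Programs, and deduce $n^{-1/2}$ rates for the optimal LR in networks with
polynomial activations. Their observation that scalars can be pulled out of the matrix
products is also the mechanism of our Lemma~\ref{lem:outputs}. Sakai and Imaizumi \cite{sakai}
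study one trainable matrix, where the dynamics have a closed form, and let the number of steps
grow with the width.

\paragraph{Random matrices.}
The convergence of products of Gaussian matrices is classical in free probability
\cite{voiculescu}, and the two moves in our induction are classical too. Rotating a Gaussian
vector onto an axis underlies the tridiagonal models of Trotter \cite{trotter} and of Dumitriu and
Edelman \cite{dumitriu}, and Lu \cite{lu} uses it to simulate iterations driven by random
matrices. Removing a row and a column is the basic step of the cavity method. Our contribution is
to combine them into an induction on the length of a product, and to derive LR transfer from it.

\section{Setup and Definitions}\label{sec:setup}

The model is that of \cite{hayou}. A linear MLP of width $n$ computes
\[
f(x)=V^\top W_L\cdots W_1W_0\,x,\qquad x\in\reals^d,
\]
with $W_0\in\reals^{n\times d}$, $W_1,\dots,W_L\in\reals^{n\times n}$ and $V\in\reals^n$. Under
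$\mu$P, the initial entries are independent centered Gaussians, with variance $d^{-1}$ in $W_0$,
$n^{-1}$ in $W_1,\dots,W_L$, and $n^{-2}$ in $V$. The joint law of networks of different widths
is arbitrary. Given data $(x_i,y_i)_{i\le m}$, the matrices $W_1,\dots,W_L$ follow GD with
learning rate $\eta\ge0$ on the loss $\frac1{2m}\sum_i(f(x_i)-y_i)^2$, while $W_0$ and $V$ stay
frozen. A superscript $(t)$ marks the value after $t$ steps, and $\loss_n^{(t)}(\eta)$ is the loss
at that time. \emph{LR transfer} means that the minimizers of $\loss_n^{(t)}$ converge to a
positive deterministic constant as $n\to\infty$.

\paragraph{Notation.}
The data, $L$ and $t$ are fixed, and implicit constants may depend on anything except $n$. Let
$y=(y_i)_{i\le m}$ and $K=(d^{-1}\langle x_i,x_j\rangle)_{i,j\le m}$. Since $K$ is positive
semidefinite, $Ky\ne0$ implies $y^\top Ky>0$.

We rescale the frozen layers as $U=n^{-1/2}W_0$ and $v=n^{1/2}V$, so that
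$f(x)=v^\top W_L\cdots W_1Ux$. Define
\[
a_\ell(x)=W_\ell\cdots W_1Ux,\qquad
b_\ell=W_\ell^\top\cdots W_L^\top v,\qquad
c_\ell=\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)\,a_\ell(x_i),
\]
where an empty product is the identity. A GD step then reads
\begin{equation}\label{eq:gd}
W_\ell^{(t+1)}=W_\ell^{(t)}-\eta\,b_{\ell+1}^{(t)}\big(c_{\ell-1}^{(t)}\big)^\top,
\qquad 1\le\ell\le L.
\end{equation}

\begin{definition}[Concentration]
A sequence of real random variables $X_n$, defined for all large $n$, is \emph{concentrated} if
there is a real number $X_\infty$, its limit, such that
\[
\|X_n-X_\infty\|_{L_p}=\bigO(n^{-1/2})\qquad\text{for every }1\le p<\infty .
\]
We write $\poly$ for the set of sequences of random polynomials in $\eta$ with bounded degree and
concentrated coefficients. Limits in $\poly$ are taken coefficient by coefficient.
\end{definition}

Concentration depends only on the law of each $X_n$, yet it implies almost sure convergence. It
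is preserved by sums and products, so $\poly$ is a ring. Moreover, $X_\infty=\lim_n\E X_n$. We
check these routine facts in Lemma~\ref{lem:basic} and use them freely.

\section{Learning Rate Transfer at $t=1$}\label{sec:one}

Multiplying out $f^{(1)}(x)$ with \eqref{eq:gd} produces scalars of the following form.

\begin{definition}[Chains]
Fix an integer $r\ge0$. A \emph{Gaussian family} in dimension $n-r$ is a finite list of vectors
in $\reals^{n-r}$ and matrices in $\reals^{(n-r)\times(n-r)}$ whose entries are all independent
$\normal(0,n^{-1})$. A \emph{chain} of length $k\ge0$ is a scalar
\[
g^\top M_1\cdots M_k\,h,
\]
where $g$ and $h$ are vectors of the family and each $M_j$ is a matrix of the family or the
transpose of one. Repetitions are allowed, including $g=h$. The expression is the same for every
$n$.
\end{definition}

The vector $v$, the columns of $\sqrt d\,U$, and $W_1^{(0)},\dots,W_L^{(0)}$ form a Gaussian
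family with $r=0$. We call it the \emph{initial family}.

\paragraph{Intuitive analysis.}
Take the chain $g^\top(WW^\top)^2g$, of length four. By rotation invariance it has the law of
$\|g\|^2\,e^\top(WW^\top)^2e$, where $e$ is the first basis vector. Split off the first row and
column:
\[
W=\begin{pmatrix}\alpha&\rho^\top\\ \gamma&N\end{pmatrix},\qquad
e^\top(WW^\top)^2e=(\alpha^2+\rho^\top\rho)^2+\alpha^2\,\gamma^\top\gamma
+2\alpha\,\gamma^\top N\rho+\rho^\top N^\top N\rho .
\]
Here $\alpha\sim\normal(0,n^{-1})$, and $(\rho,\gamma,N)$ is a Gaussian family. Apart from
$\alpha$, only chains of length at most two remain. The same reduction works for every chain.

\paragraph{Results.}
The next lemma is all the random matrix theory that we need, at any step.

\begin{lemma}[Chains concentrate]\label{lem:chain}
Every chain is concentrated.
\end{lemma}

The proof is in Appendix~\ref{app:chain}. The limits of the chains in $f^{(1)}(x)$ can now be
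read off from their means. This recovers \cite[Theorem~1]{hayou}, as shown in
Appendix~\ref{app:one}.

\begin{thm}[LR transfer at $t=1$]\label{thm:one}
The loss $\loss_n^{(1)}$ belongs to $\poly$, with limit
\begin{equation}\label{eq:one}
\loss_\infty^{(1)}(\eta)=\frac1{2m}\Big\|y-\eta\,\frac Lm\,Ky\Big\|^2 .
\end{equation}
If $Ky\ne0$, this limit has the unique minimizer
$\eta_\infty^{(1)}=\frac mL\,\frac{y^\top Ky}{\|Ky\|^2}>0$. In that case, if $I\subset[0,\infty)$
is compact and contains $\eta_\infty^{(1)}$, every choice of
$\eta_n^{(1)}\in\argmin_I\loss_n^{(1)}$ satisfies
\[
\eta_n^{(1)}-\eta_\infty^{(1)}=\bigO_{\mathbb P}(n^{-1/2}).
\]
\end{thm}

\section{Learning Rate Transfer at any Step}\label{sec:any}

\subsection{What changes at $t\ge2$?}

At later steps, higher powers of $\eta$ survive in the limit, and explicit expansions soon become
unmanageable \cite[Section~4.1]{hayou}. We do not need them. A rank-one update acts on a vector
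through one inner product, so GD never produces scalars other than polynomials in $\eta$ and in
chains. This gives the next lemma.

\begin{lemma}[GD preserves concentration]\label{lem:outputs}
For every $t\ge0$ and $x\in\reals^d$, the output $f^{(t)}(x)$ belongs to $\poly$.
\end{lemma}

We can now state the main theorem. It is \cite[Theorem~3]{hayou}, with a rate added in the last
sentence.

\begin{thm}[LR transfer at step $t$]\label{thm:main}
Let $t\ge1$ and suppose that $Ky\ne0$.
\begin{enumerate}
\item For each $x\in\reals^d$, the output $f^{(t)}(x)$ is a polynomial in $\eta$ whose
coefficients are functions of the initialization. They converge almost surely to the coefficients
of a deterministic polynomial $f_\infty^{(t)}(x;\eta)$.

\item Almost surely, $\loss_n^{(t)}$ converges uniformly on compact sets to
\[
\loss_\infty^{(t)}(\eta)=\frac1{2m}\sum_{i=1}^m\big(f_\infty^{(t)}(x_i;\eta)-y_i\big)^2 .
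\]
The set $\argmin_{[0,\infty)}\loss_\infty^{(t)}$ is non-empty and lies in an interval
$[\underline\eta,\overline\eta]\subset(0,\infty)$.

\item Suppose that this set is a single point $\eta_\infty^{(t)}$. If $I\subset[0,\infty)$ is
compact and contains $\eta_\infty^{(t)}$, every choice of
$\eta_n^{(t)}\in\argmin_I\loss_n^{(t)}$ satisfies
\[
\eta_n^{(t)}\longrightarrow\eta_\infty^{(t)}\qquad\text{almost surely.}
\]
Moreover, $\eta_n^{(t)}-\eta_\infty^{(t)}=\bigO_{\mathbb P}(n^{-1/(2q-2)})$, where $q\ge2$ is the
order of the first non-zero derivative of $\loss_\infty^{(t)}$ at $\eta_\infty^{(t)}$.
\end{enumerate}
\end{thm}

Both results are proved in Appendix~\ref{app:any}. In outline, Lemma~\ref{lem:outputs} gives the
convergence of the outputs and of the loss. To first order in $\eta$, taking $t$ steps is the same
as taking one step that is $t$ times longer. The limiting loss thus inherits a negative slope at
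zero from \eqref{eq:one}, which keeps its minimizers positive. One inequality then gives both the
convergence of the optimal LR and its rate. For $q=2$ the rate is $n^{-1/2}$, in agreement with
\cite{wen}.

\section{Discussion and Limitations}

LR transfer in linear MLPs comes down to two inductions, one on the length of a chain and one on
the training step. The first needs Gaussian weights and the second needs linearity, so the
argument does not replace the Master Theorem for non-linear networks. As in \cite{hayou}, the
depth and the number of steps are fixed, the LR is tuned over a compact set, and uniqueness of the
limiting minimizer is a hypothesis when $t\ge2$. We have not revisited the separate negative
result of \cite{hayou} for the standard parametrization.

\appendix

\section{Proofs for Section~\ref{sec:one}}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We use strong induction on the length $k$, for all $r$ and all Gaussian families at once. Let
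$S=g^\top M_1\cdots M_kh$, and let $e$ be the first basis vector.

\paragraph{Step 1: rotate.}
Choose an orthogonal matrix $O$, a measurable function of $g$ alone, with $Og=\|g\|e$; a
reflection will do. Then
\[
S=\|g\|\;e^\top(OM_1O^\top)\cdots(OM_kO^\top)(Oh).
\]
Replace every matrix $W$ of the family by $OWO^\top$, and every vector $u$ other than $g$ by $Ou$.
These matrices and vectors are independent of $g$ and have i.i.d.\ centered Gaussian entries.
The replacement therefore leaves their joint law given $g$ unchanged. Hence $S$ has the same law
as
\[
\|g\|^2\;e^\top M_1\cdots M_k\,e\quad\text{if }h=g,
\qquad\qquad
\|g\|\;e^\top M_1\cdots M_k\,h\quad\text{otherwise.}
\]
The norm $\|g\|$ is concentrated by Lemma~\ref{lem:basic}. It remains to show that
$e^\top M_1\cdots M_kz$ is concentrated for $z\in\{e,h\}$. If $k=0$, this quantity is $1$ or an
$\normal(0,n^{-1})$ variable, and we are done.

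\paragraph{Step 2: split off the first coordinate.}
For $k\ge1$, write
\[
M_j=\begin{pmatrix}\alpha_j&\rho_j^\top\\ \gamma_j&N_j\end{pmatrix},\qquad
z=\begin{pmatrix}\zeta\\ z'\end{pmatrix},\qquad \alpha_j,\zeta\in\reals .
\]
With superscripts indexing these blocks, block multiplication gives
\[
e^\top M_1\cdots M_kz
=\sum_{s_1,\dots,s_k\in\{1,2\}}M_1^{1s_1}M_2^{s_1s_2}\cdots M_k^{s_{k-1}s_k}z^{s_k}.
\]
Cut each of the $2^k$ terms at every position where $s_j=1$. The term becomes a product of scalars
of the forms
\[
\alpha_i,\qquad \zeta,\qquad
\rho_i^\top N_{i+1}\cdots N_{j-1}\gamma_j\quad(i<j),\qquad
\rho_i^\top N_{i+1}\cdots N_k\,z'.
\]
The first two are $\normal(0,n^{-1})$ or constant, so they are concentrated.

For the last two, take the off-diagonal blocks and the lower right block of each matrix of the
family, together with $z'$ if $z=h$. These use disjoint sets of entries, so they form a Gaussian
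family in dimension $n-r-1$. Transposing a matrix only exchanges its two vectors $\rho,\gamma$ and
transposes its block $N$. The last two forms are therefore chains of the new family, except that
the last one is zero if $z=e$. Their lengths are less than $k$, so they are concentrated by
induction. Sums and products preserve concentration, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

In this proof, quantities without a superscript are taken at initialization. Substitute
\eqref{eq:gd} into $f^{(1)}(x)=v^\top W_L^{(1)}\cdots W_1^{(1)}Ux$ and expand. Besides $f(x)$, each
non-empty set of layers $\ell_1<\dots<\ell_k$ contributes the term
\begin{equation}\label{eq:term}
(-\eta)^k\,\|b_{\ell_k+1}\|^2\,\big\langle c_{\ell_1-1},a_{\ell_1-1}(x)\big\rangle
\prod_{j=2}^k c_{\ell_j-1}^\top W_{\ell_j-1}\cdots W_{\ell_{j-1}+1}\,b_{\ell_{j-1}+1}.
\end{equation}
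Both $f(x)$ and the coefficient in \eqref{eq:term} are polynomials in chains of the initial family.
By Lemma~\ref{lem:chain}, $f^{(1)}(x)\in\poly$, and hence $\loss_n^{(1)}\in\poly$. We find the
limits by taking means.

A chain with $v$ at exactly one end has mean zero, and so has limit zero. Thus
$f(x)\to0$ and $f(x_i)-y_i\to-y_i$. For the same reason, each factor of the product over $j$ tends
to zero, which removes all terms with $k\ge2$. Next, we have
$\E W_\ell^\top W_\ell=\E W_\ell W_\ell^\top=I_n$, $\E\|v\|^2=1$ and $\E U^\top U=d^{-1}I_d$. By
independence of the layers,
\[
\E\|b_{\ell+1}\|^2=1,\qquad
\E\big\langle a_{\ell-1}(x_i),a_{\ell-1}(x)\big\rangle=d^{-1}\langle x_i,x\rangle .
\]
So each of the $L$ terms with $k=1$ tends to $\frac\eta m\sum_iy_i\,d^{-1}\langle x_i,x\rangle$.
Evaluating at the training inputs gives \eqref{eq:one}. If $Ky\ne0$, this is a strictly convex
quadratic with the stated minimizer, and Lemma~\ref{lem:argmin} with $q=2$ gives the rate. \qed

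\section{Proofs for Section~\ref{sec:any}}\label{app:any}

\subsection{Proof of Lemma~\ref{lem:outputs}}

Let $\vect$ be the set of finite sums of vectors $P\,M_1\cdots M_kh$, the expression being the same
for every $n$. Here $P\in\poly$, $k\ge0$, $h$ is a vector of the initial family, and each $M_j$ is
a matrix of that family or the transpose of one. The set $\vect$ contains $v$ and $Ux$, and it is
closed under sums and under multiplication by $\poly$. By Lemma~\ref{lem:chain}, the inner product
of two elements of $\vect$ lies in $\poly$.

We show by induction on $t$ that every $W_\ell^{(t)}$ and its transpose map $\vect$ into $\vect$.
For $t=0$ this holds by definition. Suppose it holds at step $t$. Then all $a_\ell^{(t)}(x)$ and
$b_\ell^{(t)}$ lie in $\vect$. It follows that
\begin{equation}\label{eq:inP}
f^{(t)}(x)=\big\langle v,a_L^{(t)}(x)\big\rangle\in\poly\qquad\text{for every }x,
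\end{equation}
and so all $c_\ell^{(t)}$ lie in $\vect$. For $b,c,z\in\vect$ we have
$\eta\,bc^\top z=\eta\langle c,z\rangle\,b\in\vect$. Thus the rank-one term in \eqref{eq:gd} and
its transpose both preserve $\vect$, and the claim holds at step $t+1$. In particular,
\eqref{eq:inP} holds for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part~1 follows from Lemma~\ref{lem:outputs}. Since $\poly$ is a ring, $\loss_n^{(t)}$ lies in
$\poly$ and has limit $\loss_\infty^{(t)}$. Its finitely many coefficients converge almost surely,
which gives uniform convergence on compact sets.

At $\eta=0$ the weights do not move. Summing \eqref{eq:gd} over the steps and differentiating at
zero therefore gives
\[
\partial_\eta W_\ell^{(t)}\big|_{\eta=0}
=-t\,b_{\ell+1}^{(0)}\big(c_{\ell-1}^{(0)}\big)^\top
=t\,\partial_\eta W_\ell^{(1)}\big|_{\eta=0}.
\]
By the chain rule, $(\loss_n^{(t)})'(0)=t\,(\loss_n^{(1)})'(0)$. These derivatives are the
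coefficients of $\eta$, so we may pass to the limit, and \eqref{eq:one} yields
\[
\big(\loss_\infty^{(t)}\big)'(0)=-\frac{tL}{m^2}\,y^\top Ky<0 .
\]
Hence $\loss_\infty^{(t)}$ is a non-negative, non-constant polynomial, and it tends to $+\infty$
with $\eta$. Its minimizers on $[0,\infty)$ form a non-empty compact set, which excludes $0$
because the slope there is negative. This proves part~2. Part~3 is Lemma~\ref{lem:argmin} applied
to $\loss_n^{(t)}$. \qed

\section{Technical Lemmas}

Both lemmas below are standard. We prove them to keep the paper self-contained.

\begin{lemma}[Rules for concentration]\label{lem:basic}
Let $X_n$ and $Y_n$ be concentrated.
\begin{enumerate}
\item $\E X_n\to X_\infty$, and $X_n\to X_\infty$ almost surely.
\item $X_n+Y_n$ and $X_nY_n$ are concentrated, with limits $X_\infty+Y_\infty$ and
$X_\infty Y_\infty$.
\item An $\normal(0,n^{-1})$ variable is concentrated. So is $\|g\|$, for
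$g\sim\normal(0,n^{-1}I_{n-r})$ with $r$ fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim follows from the case $p=1$. The case $p=4$ gives
$\E\sum_{n\ge n_0}(X_n-X_\infty)^4<\infty$ for some $n_0$, so the summands tend to zero almost
surely.

(2) For sums, use the triangle inequality. For products, Cauchy--Schwarz gives
\[
\|X_nY_n-X_\infty Y_\infty\|_{L_p}
\le\|X_n-X_\infty\|_{L_{2p}}\|Y_n\|_{L_{2p}}+|X_\infty|\,\|Y_n-Y_\infty\|_{L_p}.
\]

(3) The first claim follows by scaling. For the second, write
$\|g\|^2-1=n^{-1}\sum_{i\le n-r}(Z_i^2-1)-r/n$, with $Z_i$ independent standard Gaussians. Expand
the $p$-th moment of the sum, for $p$ even. A term vanishes unless each of its indices occurs at
least twice, which leaves $\bigO(n^{p/2})$ bounded terms. So $\|g\|^2$ is concentrated with limit
$1$. Finally, $\big|\|g\|-1\big|\le\big|\|g\|^2-1\big|$.
\end{proof}

The last lemma is the usual comparison argument from M-estimation.

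\begin{lemma}[Stability of the minimizer]\label{lem:argmin}
Let $(P_n)\in\poly$, and suppose that its limit $P_\infty$ has a unique minimizer $\eta_*$ on
$[0,\infty)$, with $\eta_*>0$. Let $q\ge2$ be the order of the zero of $P_\infty-P_\infty(\eta_*)$
at $\eta_*$. Let $I\subset[0,\infty)$ be a compact set containing $\eta_*$, and let
$\eta_n\in\argmin_IP_n$. Then $\eta_n\to\eta_*$ almost surely, and
$\eta_n-\eta_*=\bigO_{\mathbb P}(n^{-1/(2q-2)})$.
\end{lemma}

\begin{proof}
The polynomial $(P_\infty(\eta)-P_\infty(\eta_*))/(\eta-\eta_*)^q$ has no zero in $I$, so its
absolute value on $I$ is at least some $\kappa>0$. Put $D_n=P_n-P_\infty$ and
$\delta_n=\max_{[0,\max I]}|D_n'|$. Since $P_n(\eta_n)\le P_n(\eta_*)$,
\[
\kappa\,|\eta_n-\eta_*|^q\le P_\infty(\eta_n)-P_\infty(\eta_*)
\le D_n(\eta_*)-D_n(\eta_n)\le\delta_n\,|\eta_n-\eta_*| .
\]
Thus $|\eta_n-\eta_*|^{q-1}\le\delta_n/\kappa$. Now $\delta_n$ is at most a constant times the sum
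of the absolute values of the coefficients of $D_n$. It therefore tends to zero almost surely and
is $\bigO_{\mathbb P}(n^{-1/2})$.
\end{proof}

\end{document}
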